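# A sharp converse to Scholz's inequality for minimax-variance *L*- and *R*-estimators

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, L- and R-estimators, minimax variance, Lévy neighbourhood, density-quantile function.

*AMS subject classifications:* Primary 62F35; secondary 62G05, 62G30.

## ABSTRACT

We determine the R-estimator of location with minimax asymptotic variance in any class of regular distributions defined by a convex constraint, with an interior point, on the quantile function. This covers the Kolmogorov and Lévy neighbourhoods of every continuous, strictly increasing distribution function, whether or not the saddle-point property holds. Our main result is that in all these neighbourhoods the minimax variance of L-estimators is at most $\pi^2/4$ times that of R-estimators, if the errors are symmetric. In the two-sample problem without symmetry the constant is 4. Both constants are best possible over Lévy neighbourhoods, and we find the best constant for each vertical radius $\epsilon$. The inverse ratio is unbounded: in small neighbourhoods of a positive density with finite information which is not strongly unimodal, an L-estimator has smaller maximum variance than every R-estimator. Finally, in Kolmogorov and Lévy neighbourhoods the minimax R-estimator is within a factor $1+(\pi\epsilon)^{-2}$ of Huber's bound, and this factor is asymptotically sharp as $\epsilon\to0$.

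## RÉSUMÉ

On détermine le R-estimateur de variance minimax dans toute classe de lois régulières définie par une contrainte convexe, d'intérieur non vide, sur la fonction quantile. Dans les voisinages de Kolmogorov et de Lévy d'une fonction de répartition continue et strictement croissante, la variance minimax des L-estimateurs vaut au plus $\pi^2/4$ fois celle des R-estimateurs pour des erreurs symétriques, et au plus 4 fois pour deux échantillons sans symétrie. Ces constantes sont optimales sur l'ensemble des voisinages de Lévy. Le rapport inverse n'est pas borné.

## 1. INTRODUCTION AND SUMMARY

Suppose that $\theta$ is to be estimated from a sample distributed as $F(x-\theta)$, where $F$ is known only to lie in a class $\mathcal F$. An L-estimator $n^{-1}\sum m(i/(n+1))X_{i:n}$ is specified by its weight function $m$. We take $m$ to be bounded and to vanish near 0 and 1, with $\int_0^1m=1$. An R-estimator is specified by the scores function $J$ of the rank test which it inverts. We allow any nonzero $J\in L^2(0,1)$ with $\int_0^1J=0$, monotone or not.

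Call $F$ *regular* if its Fisher information $I(F)$ is finite and its density $f$ is positive on $\{0<F<1\}$. All classes below consist of regular distributions. Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ which vanish at both ends and have square-integrable derivatives, with $\langle W,h\rangle=\int_0^1W'h'$. The density-quantile function $h_F=f\circ F^{-1}$ of a regular $F$ lies in $\mathcal H$, and $\|h_F\|^2=I(F)$. Conversely, any $h\in\mathcal H$ which is positive on $(0,1)$ determines a regular $F$, up to translation, by $dF^{-1}=du/h$. Strong unimodality of $F$ is concavity of $h_F$.

The reproducing kernel of $\mathcal H$ is $s\wedge t-st$. The usual asymptotic variances (Huber 1981, Chapter 3; Serfling 1980) may therefore be written as

$$V_L(m,F)=\iint(s\wedge t-st)m(s)m(t)\,dF^{-1}(s)\,dF^{-1}(t)=\sup_{\|W\|\le1}\Big(\int mW\,dF^{-1}\Big)^2,\tag{1.1}$$

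$$V_R(J,F)=\frac{\|W\|^2}{\langle W,h_F\rangle^2},\qquad\text{where }J=-W',\ W\in\mathcal H.\tag{1.2}$$

As is customary, we take these expressions as the criteria. For nonmonotone $J$, (1.2) may be read as the reciprocal efficacy of the rank test. We treat two models.

**Model S.** Each $F$ is symmetric about 0. About $u=\frac12$, $m$ is even and $J$ is odd. Here $\mathcal H$ denotes the subspace of even functions; this does not alter the supremum in (1.1).

**Model U.** No symmetry is imposed. Up to a design factor, (1.1) and (1.2) are then the variances for a two-sample shift or for regression slopes (Jaeckel 1972; Koenker and Portnoy 1987).

Statements which name no model hold in both. Put

$$v_L=\inf_m\sup_{\mathcal F}V_L(m,F),\qquad v_R=\inf_J\sup_{\mathcal F}V_R(J,F),\qquad I_0=\inf_{\mathcal F}I(F),$$

and define $v_L^+$ as $v_L$, but with $m\ge0$. All three variances are at least $1/I_0$. This is Huber's (1964) bound, which M-estimators attain in convex classes. Our principal examples are the Lévy neighbourhoods

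$$\mathcal L_{\epsilon,\delta}(G)=\{F\mid G(x-\delta)-\epsilon\le F(x)\le G(x+\delta)+\epsilon\text{ for all }x\},\qquad 0<\epsilon<\tfrac12,\ \delta\ge0.$$

Throughout, $G$ is continuous and strictly increasing on the line, and is symmetric in Model S. The case $\delta=0$ is the Kolmogorov neighbourhood.

Earlier work has asked whether the estimator efficient at the least informative $F_0$ attains Huber's bound. Jaeckel (1971) showed that both the L- and the R-estimator do so in contamination neighbourhoods of strongly unimodal laws. Sacks and Ylvisaker (1972, 1982) gave counterexamples in other classes. Collins (1983) and Collins and Wiens (1989) obtained positive results for R-estimation. For smooth symmetric $G$, Wiens (1990) proved that in $\mathcal L_{\epsilon,\delta}(G)$ the efficient L-estimator never attains the bound. He also proved that the efficient R-estimator attains it if $F_0$ is strongly unimodal, and otherwise has infinite maximum variance.

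These results do not say which estimator to use when the efficient one fails, or how much must then be lost. Nor do they compare the best members of the two families. Scholz (1974) showed that an R-estimator has variance no larger, at every $F$, than the L-estimator efficient at the same strongly unimodal law. The ratio of the two variances can be arbitrarily large, and so one might expect L-estimation to be much the weaker method. In the minimax sense we find that it is not.

Theorem 2.1 gives $v_R$, and the unique minimax scores, in classes which are convex in the quantile function and have an interior point. Theorem 2.3, the main result, shows that in every $\mathcal L_{\epsilon,\delta}(G)$

$$v_R\le v_L^+\le c(\epsilon)\,v_R.\tag{1.3}$$

The constant is explicit, does not depend on $G$ or $\delta$, and cannot be improved. Some values follow.

| $\epsilon$ | $0+$ | 0.01 | 0.05 | 0.10 | 0.25 |
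|---|---|---|---|---|---|
| $c(\epsilon)$, Model S | $\pi^2/4$ | 1.69 | 1.41 | 1.29 | 1.12 |
| $c(\epsilon)$, Model U | 4 | 2.66 | 2.11 | 1.83 | 1.40 |

Theorem 2.4 bounds the loss of R-estimation relative to Huber's bound. In Section 3 we show that $v_R/v_L$ is unbounded once negative weights are allowed. We also exhibit the minimax R-estimator in Kolmogorov neighbourhoods of the Cauchy law in which the efficient one has infinite maximum variance.

The bound (1.3) is in the spirit of the results of Ibragimov and Has'minskii (1985) and Donoho (1994) on linear estimators in Gaussian models. There convexity of the parameter set suffices; Example 3.3 shows that here it does not. Mason (1983) obtained L-estimators which are minimax relative to a single measure of scale, and Wang and Gao (2026) use combinations of quantile midpoints to obtain optimal rates adaptively. We know of no earlier bound of the form (1.3).

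Several ingredients are borrowed. The information $I_c$ of Section 2.1 is the antitonic information of Feng, Kao, Xu and Samworth (2024). The convexity step for R-estimators goes back to Gastwirth and Wolff (1968) and Scholz (1974). The use of narrow spikes against nonmonotone scores is from Wiens (1990). The cosine density of Section 2.2 is that of Sacks and Ylvisaker (1972) and Huber (1974).

## 2. MAIN RESULTS

### 2.1. Minimax-Variance R-Estimation

Call $\mathcal F$ *quantile-convex* if it consists of those regular $F$ of the model for which $F^{-1}$ lies in a given convex set $\mathcal Q$ of continuous functions on $(0,1)$. Call $F_1\in\mathcal F$ an *interior point* if $\mathcal Q$ contains a ball about $F_1^{-1}$ in the supremum norm. Define

$$I_c(F)=\min\{\|h\|^2\mid h\in\mathcal H,\ h\ge h_F\},\qquad I_*=\inf_{\mathcal F}I_c(F).$$

The minimum is attained at the least concave majorant of $h_F$. Thus $I_c(F)\le I(F)$, with equality exactly when $F$ is strongly unimodal. Let $\mathcal C=\{h\in\mathcal H\mid h\ge h_F\text{ for some }F\in\mathcal F\}$.

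**THEOREM 2.1.** *Let $\mathcal F$ be nonempty and quantile-convex, with $I_*>0$. The closure of $\mathcal C$ has a unique element $h_*$ of least norm. It is concave, and $J_*=-h_*'$ satisfies $\sup_{\mathcal F}V_R(J_*,F)\le1/I_*$. If $\mathcal F$ has an interior point, then*

$$v_R=1/I_*,$$

*and the only minimax scores functions are the multiples of $J_*$.*

*Proof.* For $F,F_1\in\mathcal F$ and $0<\lambda<1$, let $F_\lambda^{-1}=(1-\lambda)F^{-1}+\lambda F_1^{-1}$. Its density-quantile function $h_\lambda$ is a weighted harmonic mean of $h_F$ and $h_{F_1}$. Such a mean is a Lipschitz function of its arguments, so that $F_\lambda$ is regular and belongs to $\mathcal F$. Also

$$h_\lambda\le(1-\lambda)h_F+\lambda h_{F_1},\qquad h_\lambda\le h_F/(1-\lambda).\tag{2.1}$$

Hence $\mathcal C$ is convex. By the projection theorem $h_*$ exists and is unique, and $\langle h_*,h\rangle\ge\|h_*\|^2=I_*$ on $\overline{\mathcal C}$. Taking $h=h_F$ gives the bound on $V_R(J_*,F)$. Taking $h=h_*+g$ with $g\ge0$ gives $\langle h_*,g\rangle\ge0$, so that $h_*$ is concave.

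Now let $F_1$ be an interior point, and fix a nonzero $W\in\mathcal H$. Choose $h\in\mathcal C$ near $h_*$, with $h\ge h_F$, and choose $\lambda$ small. Then $F_\lambda$ is an interior point. By (2.1), $h/(1-\lambda)-h_\lambda\ge0$. Approximate this difference in $\mathcal H$ by some $g\ge0$ with compact support in $(0,1)$. In this way $h_\lambda+g$ can be brought arbitrarily near $h_*$.

Let $\chi\ge0$ be smooth, with period 1 and mean 1, and supported on a set of measure $\eta$ in each period. Put

$$h^t(u)=h_\lambda(u)+g(u)\,\chi(|u-\tfrac12|-t),\qquad0\le t\le1.$$

Then $\int_0^1|1/h^t-1/h_\lambda|\le2\eta/\min_{\operatorname{supp}g}h_\lambda$. For small $\eta$, every $h^t$ is therefore the density-quantile function of a member of $\mathcal F$, with the same median as $F_\lambda$. The continuous function $t\mapsto\langle W,h^t\rangle$ has mean $\langle W,h_\lambda+g\rangle$, and so assumes this value. It follows that

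$$\sup_{\mathcal F}V_R(-W',F)\ge\frac{\|W\|^2}{\langle W,h_*\rangle^2}\ge\frac1{I_*}.$$

The last inequality is strict unless $W$ is a multiple of $h_*$. Q.E.D.

**REMARK.** The minimax scores are those efficient at the strongly unimodal law $F_*$ with density-quantile function $h_*$. This law need not belong to $\mathcal F$. If a least informative $F_0$ exists and $I_*=I_0$, then $h_{F_0}=h_*$ by uniqueness. Thus, under the hypotheses of the theorem, no R-estimator attains Huber's bound unless $F_0$ is strongly unimodal.

We now introduce two kinds of quantile-convex class. An *$\epsilon$-band* is a class $\{F\mid Q_-\le F^{-1}\le Q_+\}$ which has an interior point. Here $Q_\pm$ are continuous, nondecreasing maps from $[0,1]$ to $[-\infty,\infty]$, with $Q_-$ finite exactly on $(\epsilon,1]$ and $Q_+$ finite exactly on $[0,1-\epsilon)$. In Model S we require $Q_-(u)=-Q_+(1-u)$.

The neighbourhood $\mathcal L_{\epsilon,\delta}(G)$ is an $\epsilon$-band, with

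$$Q_\pm(u)=G^{-1}(u\pm\epsilon)\pm\delta.$$

Since $G$ is uniformly continuous, its convolution with a centred normal law of small variance is an interior point.

Call $A\subset(\epsilon,1-\epsilon)$ *admissible* if it has the form $(a,b)$ in Model U, or the form $(a,b)\cup(1-b,1-a)$ with $a\ge\frac12$ in Model S. An *$\epsilon$-range class* is a nonempty class defined by one or more, possibly infinitely many, bounds on interquantile ranges:

$$\int_AdF^{-1}\le\Delta_A<\infty,\qquad A\text{ admissible}.\tag{2.2}$$

**LEMMA 2.2.** (i) *In an $\epsilon$-range class, $F_*$ is a member and $v_R=1/I_*=1/I_0<\infty$. Moreover, $I_*$ is the supremum of the values given by finite subfamilies of the constraints.*

(ii) *Every $\epsilon$-band is contained in an $\epsilon$-range class with the same $I_*$.*

*Proof.* (i) For each constraint, the set $\{h\in\mathcal H\mid h\ge0,\ \int_Adu/h\le\Delta_A\}$ is convex, and is closed by Fatou's lemma. The intersection of these sets contains $\mathcal C$. Its element of least norm is nonzero and, as before, concave. That element is then positive on $(0,1)$, and so corresponds to a member of the class; hence it is $h_*$. The first statement follows from Theorem 2.1 and $v_R\ge1/I_0$. The second follows from the weak compactness of balls in $\mathcal H$.

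(ii) For $\epsilon<a<b<1-\epsilon$, take $\Delta_A=Q_+(b)-Q_-(a)$ in Model U, and $\Delta_A=2\{Q_+(b)-\max(Q_-(a),0)\}$ in Model S. The resulting class contains the band. Let $Q=F^{-1}$ for one of its members. In either model, $Q(b)-Q(a)\le Q_+(b)-Q_-(a)$ for all $a\le b$. Hence

$$\sigma_-(u):=\sup_{a\le u}(Q_--Q)(a)\ \le\ \sigma_+(u):=\inf_{b\ge u}(Q_+-Q)(b).$$

Let $\sigma(u)$ be the median of $\sigma_-(u)$, $0$ and $\sigma_+(u)$. It is bounded, continuous and nondecreasing, is odd in Model S, and satisfies $Q_-\le Q+\sigma\le Q_+$.

Approximate $\sigma$ uniformly by a smooth nondecreasing $\tilde\sigma$, constant near 0 and 1, and odd in Model S. Fix $\lambda\in(0,1)$ and an interior point $F_1$. If the approximation is close enough, then $(1-\lambda)(Q+\tilde\sigma)+\lambda F_1^{-1}$ is the quantile function of a member of the band. Its density-quantile function is at most $h_F/(1-\lambda)$. Let $\lambda\to0$. Q.E.D.

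### 2.2. Minimax-Variance L-Estimation

Define $\omega\in(0,\pi/2)$ and $\iota=\iota(\epsilon)$ by

$$\frac{\cos^2\omega}{1+\omega\tan\omega}=2\epsilon,\qquad\iota=\frac{4\omega^3\tan\omega}{1+\omega\tan\omega}.$$

Let $\varphi=\varphi_\epsilon$ be the density proportional to $\cos^2\omega y$ on $[-1,1]$, and continued by exponential tails so as to be continuously differentiable. Write $P$ for its d.f. Each tail has mass $\epsilon$, and $I(P)=\iota$. For a positive function $f$ put

$$K[f]=-f(\log f)''=f'^2/f-f''.$$

If $f$ is a density and $h=h_F$, then $K[f]=-(h^2h'')\circ F$. In particular, $K[\varphi]=\frac12\iota\,1_{(-1,1)}$.

Every $W\in\mathcal H$ satisfies $W(u)^2\le\gamma(u)\|W\|^2$, where $\gamma(u)=\frac12\min(u,1-u)$ in Model S and $\gamma(u)=u(1-u)$ in Model U. Put $\beta=\int_\epsilon^{1-\epsilon}\gamma^{-1/2}$ and $c(\epsilon)=4\iota/\beta^2$. Explicitly,

$$c(\epsilon)=\frac{\iota}{4(1-\sqrt{2\epsilon})^2}\quad\text{(Model S)},\qquad c(\epsilon)=\frac{\iota}{\arcsin^2(1-2\epsilon)}\quad\text{(Model U)}.$$

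**THEOREM 2.3.** *In every $\epsilon$-band and every $\epsilon$-range class,*

$$v_R\le v_L^+\le c(\epsilon)\,v_R.$$

*In the class $\mathcal E_\epsilon=\{F\mid F^{-1}(1-\epsilon)-F^{-1}(\epsilon)\le2\}$ we have $v_L=v_L^+=c(\epsilon)v_R$. The function $c$ is nonincreasing, with $c(0+)=\pi^2/4$ in Model S and $c(0+)=4$ in Model U.*

*Proof.* For $m\ge0$, take $W$ in (1.1) proportional to the concave majorant of $h_F$. This gives $V_L(m,F)\ge1/I_c(F)$, whence $v_L^+\ge1/I_*=v_R$.

By Theorem 2.1 and Lemma 2.2, it suffices to prove the upper bound for a range class with finitely many constraints. We shall compare its least informative density with a sum of copies of $\varphi$, one for each active constraint.

*Step 1: Multipliers.* Write $h=h_*$, let $F=F_*$ have density $f$, and put $x_1=F^{-1}(\epsilon)$, $x_2=F^{-1}(1-\epsilon)$. Since $h$ is bounded away from zero on $[\epsilon,1-\epsilon]$, the constraints are differentiable at $h$. They hold strictly at $2h$. The Kuhn-Tucker theorem then gives

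$$-h^2h''=\sum_j\lambda_j1_{A_j},\qquad\lambda_j>0,\qquad\int_{A_j}du/h=\Delta_j,$$

where the sum is over some of the constraints. Thus $h'$ is Lipschitz, and $h$ is linear on $[0,\epsilon]$ and on $[1-\epsilon,1]$. The sets $B_j=F^{-1}(A_j)\subset(x_1,x_2)$ have lengths $\Delta_j$, and

$$K[f]=\sum_j\lambda_j1_{B_j},\qquad I_*=-\int_0^1hh''=\sum_j\lambda_j\Delta_j.\tag{2.3}$$

In Model U, let $T_j$ be the increasing affine map which carries $B_j$ onto $(-1,1)$. In Model S, where $B_j=\{s<|x|<t\}$, let $T_j(x)=\operatorname{sgn}(x)(|x|-s)_+/(t-s)$. In both cases $T_j$ has slope $2/\Delta_j$ on $B_j$. Put

$$f_j=\frac{\Delta_j^2}{2\iota}\,\varphi\circ T_j.$$

As $\varphi'(0)=0$, each $f_j$ is positive with a Lipschitz derivative, and $K[f_j]=1_{B_j}$ a.e.

*Step 2: A comparison.* We claim that

$$\tilde f:=\sum_j\lambda_jf_j\le f\quad\text{on }[x_1,x_2].\tag{2.4}$$

The Cauchy-Schwarz inequality gives $\tilde f'^2/\tilde f\le\sum\lambda_jf_j'^2/f_j$, so that $K[\tilde f]\le K[f]$. With $\rho=\tilde f/f$, we then have

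$$(\log\rho)''\ge K[f]\,(1/f-1/\tilde f).\tag{2.5}$$

Thus $\log\rho$ is convex on any interval on which it is positive.

Suppose that the maximum $r$ of $\rho$ on $[x_1,x_2]$ exceeds 1, and is attained at $x_0$. If $\rho'(x_0)\ge0$, then $\rho$ is nondecreasing on $[x_0,\infty)$. If $\rho'(x_0)<0$, it is nonincreasing on $(-\infty,x_0]$. Consider the first case; the second is the same, with the left tail. Since $K[f]$ is not identically zero, (2.5) rules out $\rho\equiv r$ on $[x_1,x_2]$. Hence

$$\int_{x_2}^\infty\tilde f\ge r\epsilon,\qquad\int_{x_1}^{x_2}\tilde f<r(1-2\epsilon).$$

But each tail of $\varphi$ has mass $\epsilon$, and so for every $j$

$$\int_{x_2}^\infty f_j\le\frac{\epsilon}{1-2\epsilon}\int_{B_j}f_j\le\frac{\epsilon}{1-2\epsilon}\int_{x_1}^{x_2}f_j.$$

Summation gives a contradiction, which proves (2.4).

*Step 3: A maximal inequality.* For $W\in\mathcal H$ put $z=W/h$ and $\xi=z\circ F$. Integrate the classical identity $W'^2=h^2z'^2+h'(hz^2)'$ over $[\epsilon,1-\epsilon]$, the last term by parts. The boundary terms total $-\{W(\epsilon)^2+W(1-\epsilon)^2\}/\epsilon$. The integral of $W'^2$ over the two remaining intervals is at least the negative of this. Changing variables, we obtain

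$$\|W\|^2\ge\int_{x_1}^{x_2}\big(f\xi'^2+K[f]\,\xi^2\big)\,dx,\tag{2.6}$$

with equality if $\xi$ is constant on each tail.

The same calculation applies to $\varphi$. Let $\zeta$ have a square-integrable derivative on $[-1,1]$, and be even in Model S. Extend it by constants, and apply $W^2\le\gamma\|W\|^2$ to $W=(\varphi\zeta)\circ P^{-1}$. With $\kappa=\varphi/(\gamma\circ P)^{1/2}$, the case of equality in (2.6) yields

$$\sup_{[-1,1]}(\kappa\zeta)^2\le\int_{-1}^1\big(\varphi\zeta'^2+\tfrac12\iota\zeta^2\big)\,dy.$$

Put $\kappa_j=(\kappa\circ T_j)1_{B_j}$, and define $\zeta$ by $\zeta\circ T_j=\xi$ on $B_j$. In Model S the two halves of $\zeta$ join continuously, because $\xi$ is even. The last inequality becomes

$$\Delta_j\sup(\kappa_j\xi)^2\le\iota\int_{B_j}\big(f_j\xi'^2+\xi^2\big)\,dx.$$

Multiply by $\lambda_j$ and sum. By (2.3), (2.4) and (2.6),

$$\sum_j\lambda_j\Delta_j\sup(\kappa_j\xi)^2\le\iota\,\|W\|^2\qquad\text{for all }W\in\mathcal H.\tag{2.7}$$

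*Step 4: The weights.* We have $\int_{-1}^1\kappa=\beta$, so that $\int\kappa_j\,dx=\beta\Delta_j/2$. By (2.3),

$$m(u)=\frac{2}{\beta I_*}\sum_j\lambda_j\,\frac{\kappa_j(F^{-1}(u))}{h(u)}\tag{2.8}$$

is a nonnegative weight function. Let $F_1$ be any member of the class. The $j$th term of (2.8) is supported on $A_j$, to which $dF_1^{-1}$ gives mass at most $\Delta_j$. By the Cauchy-Schwarz inequality, (2.3) and (2.7),

$$\Big|\int mW\,dF_1^{-1}\Big|\le\frac2{\beta I_*}\sum_j\lambda_j\Delta_j\sup|\kappa_j\xi|\le\frac{2}{\beta I_*}\,(I_*\iota)^{1/2}\,\|W\|.$$

Now (1.1) gives $V_L(m,F_1)\le4\iota/(\beta^2I_*)=c(\epsilon)v_R$.

*Step 5: Sharpness.* In $\mathcal E_\epsilon$ the law $P$ satisfies the Kuhn-Tucker conditions, so that $v_R=1/\iota$. Let $m$ be any weight function, with $v=\sup V_L(m,F)<\infty$, and let $t$ be a Lebesgue point of $m$.

Take $dF^{-1}$ to be a small multiple of the normal quantile measure, plus a narrow smooth bump of mass $\ell$ at $t$. In Model S, divide the bump equally between $t$ and $1-t$. As the multiple and the width tend to zero,

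$$V_L(m,F)\to\ell^2\gamma(t)\,m(t)^2.\tag{2.9}$$

Any $\ell<2$ is permitted, and any $\ell$ at all if $t\notin[\epsilon,1-\epsilon]$. Hence $|m|\le\frac12(v/\gamma)^{1/2}1_{(\epsilon,1-\epsilon)}$ a.e. Integration gives $v\ge4/\beta^2=c(\epsilon)v_R$.

Finally, for $\epsilon'>\epsilon$ the class $\mathcal E_{\epsilon'}$ is an $\epsilon$-range class, whence $c(\epsilon')\le c(\epsilon)$. As $\epsilon\to0$ we have $\iota\to\pi^2$, which gives $c(0+)$. Q.E.D.

**REMARKS.** Each term of (2.8) may be replaced by a continuous, nonnegative minorant with compact support in $A_j$, at an arbitrarily small cost after renormalization. Step 4 then applies to every distribution satisfying the constraints, regular or not.

In Model S, suppose that $G$ satisfies the smoothness condition (3.3) of Wiens (1990) and that $F_0$ is strongly unimodal. His Theorem 3.1 states that then $v_R=1/I_0$, and that the efficient L-estimator does not attain this value. Theorem 2.3 adds that $v_L\le c(\epsilon)/I_0$. We do not determine the exact value of $v_L$ in a general band.

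### 2.3. Minimax R-Estimation versus Huber's Bound

**THEOREM 2.4.** *In every neighbourhood $\mathcal L_{\epsilon,\delta}(G)$,*

$$v_R\le\Big(1+\frac1{\pi^2\epsilon^2}\Big)\frac1{I_0}.$$

*For $\delta=0$, the supremum of $v_RI_0$ over symmetric $G$ is asymptotic to $(\pi\epsilon)^{-2}$ as $\epsilon\to0$.*

*Proof.* Fix $\epsilon'<\epsilon$. Let $Q_\pm$ and $H=h_*$ refer to $\mathcal L_{\epsilon',\delta}(G)$. By Fatou's lemma, $\int_a^bdu/H\le Q_+(b)-Q_-(a)$ for all $a<b$.

Impose the inequalities defining $\mathcal L_{\epsilon',\delta}(G)$ only on a finite grid, chosen so that they imply those of $\mathcal L_{\epsilon,\delta}(G)$ everywhere. Minimize $I(F)=4\int\phi'^2$, where $\phi=\sqrt f$, subject to these constraints and allowing mass at $\pm\infty$. This is a convex problem of the type studied by Huber (1974). A minimizer $F$ exists by weak compactness, and its $\phi$ is nonzero because $\epsilon<\frac12$.

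The constraints can be satisfied strictly. Hence $F$ minimizes $I(F)-\int L\,dF$, without constraints, for some step function $L$. This function jumps up only where the upper bound on $F$ is active, and down only where the lower bound is active. Add a constant to $L$ so as to make the minimum zero. Then $4\phi''=-L\phi$, so that $\phi>0$. Square integrability forces $L(\pm\infty)<0$. Thus $F$ has no mass at infinity, and has exponential tails. In particular $I_0\le I(F)$; in Model S, symmetrize $F$ to see this.

Put $h=h_F$ and $K=-h^2h''$, and regard $L$ as a function of $u=F(x)$. Then $L=2K/h-h'^2$. Differentiation shows that $K$ is also a step function. It vanishes near 0 and 1, and its jumps have the same locations and signs as those of $L$. At an upward jump $F^{-1}=Q_-$, and at a downward jump $F^{-1}=Q_+$. There are two consequences.

First, each component $(a,b)$ of $\{K>t\}$, $t>0$, has $\int_a^bdu/H\le\int_a^bdu/h$. Integrate over $t$, and use $1/H\ge2/h-H/h^2$. With $N=\{K<0\}$, this gives

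$$\int_{N^c}(-h'')h\le\int_{N^c}(-h'')H.\tag{2.10}$$

Second, a downward jump at $a$ followed by an upward jump at $b$ requires $Q_+(a)<Q_-(b)$, and hence $b-a>2\epsilon'$. Let $(a,b)$ be a component of $N$, and put $M=\max(|h'(a)|,|h'(b)|)$. On this component $L\le-h'^2$, so that the minimum of $L$ there is at most $-M^2$. That minimum is maintained over a length at least $2\epsilon'$. Therefore

$$2[h'H]_a^b+\int_a^bL\le2M\{H(a)+H(b)\}-2\epsilon'M^2\le\frac{\{H(a)+H(b)\}^2}{2\epsilon'}\le\frac1{\epsilon'^2}\int_a^bH^2,$$

where the last step uses the concavity of $H$ and $b-a>2\epsilon'$.

Now write $I(F)=\int_0^1(-2hh''-h'^2)$, apply (2.10), and integrate by parts on $N^c$. Summing over the components of $N$, and using Wirtinger's inequality, we obtain

$$I(F)\le\int_{N^c}(2h'H'-h'^2)+\sum\Big(2[h'H]_a^b+\int_a^bL\Big)\le\|H\|^2+\frac1{\epsilon'^2}\int_0^1H^2\le\Big(1+\frac1{\pi^2\epsilon'^2}\Big)\|H\|^2.$$

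An interior point of $\mathcal L_{\epsilon,\delta}(G)$ satisfies the defining inequalities strictly, for all $x$ and in the limits $x\to\pm\infty$. It therefore lies in $\mathcal L_{\epsilon',\delta}(G)$ for $\epsilon'$ near $\epsilon$. By (2.1), $\|H\|^2\to I_*$ as $\epsilon'\uparrow\epsilon$. This proves the inequality.

For the second statement, let $k$ be the largest integer below $1/(2\epsilon)$, and take $0<\eta<1/(2k)-\epsilon$. Put $u_j=j/k$ and $E_j=[u_j-\eta,u_j+\eta]$ for $1\le j<k$. Choose a symmetric regular $F_1$, supported on the whole line, such that $h_{F_1}(u)\le\sin\pi u$ with equality on each $E_j$, and such that $F_1^{-1}$ increases by at least $R$ between successive $E_j$. Let $G=\tau\circ F_1$, where $\tau$ is the piecewise linear homeomorphism of $[0,1]$ with $\tau(u_j\pm\eta)=u_j\pm(\eta+\epsilon)$. Then $F_1\in\mathcal L_{\epsilon,0}(G)$, so that $I_*\le\pi^2/2$.

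Every $F\in\mathcal L_{\epsilon,0}(G)$ has $F^{-1}(E_j)\subset F_1^{-1}(E_j)$. Hence $h_F(u)\ge\sin\pi u$ somewhere in each $E_j$, while $h_F\le1/R$ somewhere between successive such points. On any interval, $\int h_F'^2$ is at least the squared variation of $h_F$ divided by the length. Letting $R\to\infty$ and $\eta\to0$, we find

$$\sup_Gv_RI_0\ge\frac{2k}{\pi^2}\sum_{j=1}^{k-2}(\sin\pi u_j+\sin\pi u_{j+1})^2\sim\frac1{\pi^2\epsilon^2}.$$

Q.E.D.

## 3. EXAMPLES

**EXAMPLE 3.1** (Large and small Lévy neighbourhoods). The ratio $v_L/v_R$ approaches both ends of the range allowed by Theorem 2.3.

**THEOREM 3.1.** *Let $\mathcal F=\mathcal L_{\epsilon,\delta}(G)$.*

(i) *If $G$ is symmetric and $\epsilon$ is fixed, then $v_L/v_R\to c(\epsilon)$ as $\delta\to\infty$.*

(ii) *If $G$ is regular, then $v_L\to1/I(G)$ and $v_R\to1/I_c(G)$ as $\epsilon,\delta\to0$. If also $G$ is not strongly unimodal, then $v_L<v_R$ for all sufficiently small $\epsilon$ and $\delta$.*

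*Over all Lévy neighbourhoods, $v_L/v_R$ has infimum 0 and supremum $c(0+)$.*

*Proof.* (i) Put $r=\delta+G^{-1}(\epsilon)$. The neighbourhood contains every $F$ with $F^{-1}(\epsilon)\ge-r$ and $F^{-1}(1-\epsilon)\le r$. By Step 5, $v_L\ge4r^2/\beta^2$ for large $\delta$. For fixed $\epsilon'>\epsilon$, all members satisfy $F^{-1}(1-\epsilon')-F^{-1}(\epsilon')\le2\delta+O(1)$, so that $v_R\le\{\delta+O(1)\}^2/\iota(\epsilon')$. Let $\delta\to\infty$ and then $\epsilon'\downarrow\epsilon$, and combine with Theorem 2.3.

(ii) Since $G\in\mathcal F$, we have $v_L\ge1/I(G)$ and $I_*\le I_c(G)$. Let $W$ be smooth, with compact support in $(0,1)$, and near $h_G$ in $\mathcal H$. The weight function $m=-W''h_G/\langle W,h_G\rangle$ is continuous, and $V_L(m,G)=\|W\|^2/\langle W,h_G\rangle^2$ is near $1/I(G)$. As the neighbourhood shrinks, the quantile functions of its members tend to $G^{-1}$ uniformly on compact sets. Hence $\sup_{\mathcal F}V_L(m,F)\to V_L(m,G)$, which gives the limit of $v_L$.

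Any weak limit $h$ of the functions $h_*$ satisfies $\int_a^bdu/h\le G^{-1}(b)-G^{-1}(a)$ for all $a<b$, by Fatou's lemma. Thus $h\ge h_G$, and $\liminf I_*\ge I_c(G)$.

For the infimum, take $h_G(u)=(2+\cos2\pi ku)\sin\pi u$. Then $I_c(G)\le9\pi^2/2$, while $I(G)\to\infty$ as $k\to\infty$. The supremum follows from (i). Q.E.D.

**REMARK.** Part (i) requires $\delta>0$. We do not claim that $c(\epsilon)$ is best possible among Kolmogorov neighbourhoods alone.

**EXAMPLE 3.2** (Kolmogorov neighbourhoods of the Cauchy law). Take Model S, with $G$ standard Cauchy and $\delta=0$. For $\epsilon<0.0377$, $F_0$ is not strongly unimodal, and its efficient R-estimator has infinite maximum variance (Wiens 1986, 1990). As $\epsilon\to0$, Theorem 3.1 gives $v_L\to2$ and $v_R\to2.28$. Here we use the value $I_c(G)/I(G)\approx0.878$ of Feng et al. (2024).

The minimax scores can be made explicit. For $b>0$ put $\tau=1-G(b)+\epsilon$, and when $\tau<\frac12$ let $f_b(x)=b^{-1}\varphi_\tau(x/b)$. Suppose that

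$$f_b(b)=g(b),\qquad2\pi b\tau\ge1.\tag{3.1}$$

We show that then $F_*=F_b$, so that $v_R=b^2/\iota(\tau)$.

Write $\psi_b=-f_b'/f_b$ and $\psi_G=-g'/g$. The inequality in (3.1) says that $\psi_b(b)\le\psi_G(b)$. On $(0,b)$, $\psi_b(x)/x$ increases and $\psi_G(x)/x$ decreases. Hence $f_b/g$ increases to 1, and $G-\epsilon\le F_b\le G$ there.

On $[1-\tau,1-\epsilon]$, consider the function $h_{F_b}(u)-h_G(u+\epsilon)$. It starts at zero with nonnegative slope, is convex and then concave (the convex part may be absent), and ends at a positive value. It is thus nonnegative, and so $Q_+-F_b^{-1}$ is nondecreasing beyond $1-\tau$.

These two facts show that $F_b$ lies in the range class of Lemma 2.2(ii). It already minimizes the information under the single constraint $F^{-1}(1-\tau)\le b$ of that class. Hence $F_b=F_*$.

Numerically, (3.1) has a solution for $0.002\le\epsilon\le0.04$. At $\epsilon=0.02$, for instance, $b\approx0.69$ and $v_R\approx3.06$. For $\epsilon<0.0377$ the law $F_b$, which generates the minimax scores, lies outside the neighbourhood.

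**EXAMPLE 3.3.** Quantile-convexity alone does not bound $v_L/v_R$. In Model S put $s=\min(u,1-u)$. For $0<\eta<\frac12$ let $N=\log\{1/(2\eta)\}$, and

$$\mathcal F=\Big\{F\ \Big|\ \int_{s>\eta}s^{-1/2}\,dF^{-1}\le1\Big\}.$$

Define $W\in\mathcal H$ by $-W''=s^{-3/2}1_{\{s>\eta\}}$. Then $\|W\|^2\le8(N+1)$. The Cauchy-Schwarz inequality gives $\langle W,h_F\rangle\ge(\int_{s>\eta}du/s)^2=4N^2$ on $\mathcal F$. Thus $v_R\le(N+1)/(2N^4)$.

On the other hand, by (2.9), a weight function with finite maximum variance $v$ satisfies $|m|\le(2v)^{1/2}s^{-1}1_{\{s>\eta\}}$ a.e. Integration gives $v_L\ge1/(8N^2)$. Hence $v_L/v_R\to\infty$ as $\eta\to0$.
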